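# A short proof of strong convergence of a hybrid algorithm for a monotone inclusion problem and a fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Zhang and Jiang (SpringerPlus 5:803, 2016), with its misprints corrected. The theorem concerns a zero of $A+B$ in a Hilbert space that is also a common fixed point of a uniformly closed sequence of quasi-nonexpansive mappings on a closed convex set $C$. Here $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with domain in $C$, and a common solution is assumed to exist. The step sizes lie in $(0,2\alpha]$ and stay away from $0$, and the averaging parameters stay away from $1$. One inequality, proved by completing a square and used twice, replaces five separate facts about $A$ and $B$. The proof also allows the lower bound on the step sizes $r_n$ to be weakened to $\sum r_n^2=\infty$. An application to variational inequalities and two examples are included.

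**Keywords:** Shrinking projection method, Quasi-nonexpansive mappings, Inverse-strongly monotone mapping, Maximal monotone operator, Fixed point

**Mathematics Subject Classification:** 47H05, 47H09, 47H10

## Introduction and preliminaries

Given monotone operators $A$ and $B$ on a real Hilbert space $H$ and a sequence of mappings $S_n$, we study the problem

$$\text{find } x \text{ such that}\quad 0\in Ax+Bx\quad\text{and}\quad S_nx=x\ \text{ for all } n\ge1.$$

The inclusion covers variational inequalities and many convex minimization problems. It is usually solved by splitting methods, which handle $A$ and $B$ separately (Lions and Mercier 1979).

Below, $C$ is a nonempty closed convex subset of $H$, and $F(S)$ is the fixed point set of a mapping $S:C\to C$. We call $S$ *quasi-nonexpansive* if $F(S)\ne\emptyset$ and

$$\|Sx-p\|\le\|x-p\|,\quad\forall\,x\in C,\ p\in F(S).$$

For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if

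$$\langle Ax-Au,x-u\rangle\ge\alpha\|Ax-Au\|^2,\quad\forall\,x,u\in C.$$

An operator $B:H\to2^H$ is *monotone* if $\langle b-b',z-v\rangle\ge0$ whenever $b\in Bz$ and $b'\in Bv$. It is *maximal monotone* if it also has no proper monotone extension. Its domain is $D(B)=\{z:Bz\neq\emptyset\}$.

**Definition 1** (Zhang and Jiang 2016) A sequence of mappings $S_n:C\to C$ with a common fixed point is *uniformly closed* if $u_n\in C$, $u_n\to q$ and $\|u_n-S_nu_n\|\to0$ together imply $q\in\bigcap_nF(S_n)$. All convergence in this paper is in norm.

We take two classical facts for granted. They are the ones needed to define the algorithm.

First, for $r>0$, a monotone operator $B$ is maximal exactly when its resolvent $J_r=(I+rB)^{-1}$ is defined on all of $H$ (Minty 1962). The resolvent is single-valued and takes values in $D(B)$. By its definition, for $x\in C$,

$$z=J_r(x-rAx)\iff\frac{x-z}{r}\in Ax+Bz.\tag{1}$$

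Second, each $x\in H$ has a unique nearest point $P_Kx$ in a nonempty closed convex set $K$. It is the point of $K$ with $\langle x-P_Kx,P_Kx-u\rangle\ge0$ for all $u\in K$. Expanding the square gives

$$\|u-P_Kx\|^2\le\|u-x\|^2-\|P_Kx-x\|^2,\quad\forall\,u\in K.\tag{2}$$

Takahashi et al. (2008) introduced the shrinking projection method

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_nx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0\end{cases}$$

for nonexpansive mappings. Chancelier (2009) analysed it through weak cluster points, following Bauschke and Combettes (2001). Kimura and Takahashi (2009) obtained the convergence of $\{x_n\}$ directly from the theorem of Tsukada (1984) on Mosco convergent sets. Hecai (2013) and Yuying and Plubtieng (2017) applied the method to sums of two monotone operators. Zhang and Jiang (2016, Theorem 6) treated such a sum together with a uniformly closed sequence $\{S_n\}$.

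Their theorem is the case $x_0=x_1$ of Theorem 3 below, once three misprints are corrected.

- The set $F(S)$ in their statement means $\bigcap_nF(S_n)$.
- The point $x_0$ in their conclusion is the point being projected, which their scheme calls $x_1$.
- Their set $C_{n+1}$ is printed with $\|z_n-z\|\le\|y_n-z\|\le\|x_n-z\|$. Steps 1, 2 and 4 of their proof use $\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|$, and so do we. With the printed order the statement is false (Example 6).

Their proof has six steps and draws on five facts about the operators:

1. the zeros of $A+B$ are the fixed points of $J_r(I-rA)$ (Aoyama et al. 2007);
2. $J_r$ is nonexpansive;
3. $I-rA$ is nonexpansive for $0<r\le2\alpha$;
4. $A$ is continuous;
5. by maximality, a limit of points in the graph of $B$ lies in that graph.

It also uses that the solution set is closed and convex. The shortest alternative known to us is the method of Kimura and Takahashi. That method replaces a short Cauchy sequence argument by Tsukada's theorem, but it leaves the work on $A$ and $B$ unchanged.

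Our proof uses neither Tsukada's theorem, nor weak convergence, nor any property of the solution set beyond its definition and nonemptiness. In place of all five facts it uses the following inequality.

**Lemma 2** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone and let $B$ be monotone. If $\xi\in Ax+Bz$ and $\eta\in Au+Bv$, where $x,u\in C$, then*

$$\langle\xi-\eta,z-v\rangle\ge-\frac1{4\alpha}\|(x-z)-(u-v)\|^2.$$

*Proof* Put $a=Ax-Au$ and $h=(x-z)-(u-v)$, so that $z-v=(x-u)-h$. The hypotheses on $B$ and on $A$, in that order, give

$$\langle\xi-\eta,z-v\rangle\ge\langle a,z-v\rangle\ge\alpha\|a\|^2-\langle a,h\rangle=\alpha\Big\|a-\frac h{2\alpha}\Big\|^2-\frac{\|h\|^2}{4\alpha}.\qquad\square$$

This computation is not new. For $u=v$ it is essentially the transportation formula of Monteiro and Svaiter, which Svaiter (2012, Lemmas 2.8, 2.9 and 5.1) uses to obtain estimate (4) below. For two steps (1) of equal size it expresses the known averagedness of $J_r(I-rA)$; see Bartz et al. (2019, Corollary 4.4).

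The simplification comes from using the lemma a second time, for two steps of unrelated sizes. Svaiter identifies limits through the maximal monotonicity of $A+B$ and the closedness of its enlargement. We compare the iterates with a single step taken from their own limit, and this forces the limit to be a zero. Step 2 below is the standard Cauchy argument, also used by Zhang and Jiang. Testing $C_{n+1}$ at the limit point, as we do in Step 3, follows Kimura and Takahashi.

## Main results

**Theorem 3** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with $D(B)\subset C$, and let $S_n:C\to C$ be a uniformly closed sequence of quasi-nonexpansive mappings. Suppose that*

$$F=\bigcap_{n=1}^\infty F(S_n)\cap(A+B)^{-1}(0)\ne\emptyset.$$

*Let $r_n\in(0,2\alpha]$ and $\alpha_n\in[0,1)$ satisfy $\liminf r_n>0$ and $\limsup\alpha_n<1$. For $x_0\in H$ and $x_1\in C_1=C$, set*

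$$\begin{cases}z_n=J_{r_n}(x_n-r_nAx_n),\\ y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0,\quad n\ge1.\end{cases}\tag{3}$$

*Then $\{x_n\}$ is well defined and converges strongly to $P_Fx_0$, the unique point of $F$ nearest to $x_0$.*

*Proof* Write $\xi_n=(x_n-z_n)/r_n$. By (1), $\xi_n\in Ax_n+Bz_n$.

*Step 1. Each $C_n$ is closed and convex and contains $F$.*

This holds for $n=1$. Assume it for $n$, so that $x_n\in C$, $z_n\in D(B)\subset C$ and $y_n$ are defined. After squaring, both inequalities defining $C_{n+1}$ are affine in $z$, so $C_{n+1}$ is closed and convex.

Let $p\in F$. Lemma 2, applied to $\xi_n\in Ax_n+Bz_n$ and $0\in Ap+Bp$, gives

$$\begin{aligned}\|x_n-p\|^2-\|z_n-p\|^2&=\|x_n-z_n\|^2+2r_n\langle\xi_n,z_n-p\rangle\\&\ge\Big(1-\frac{r_n}{2\alpha}\Big)\|x_n-z_n\|^2\ge0.\end{aligned}\tag{4}$$

The closed ball with centre $p$ and radius $\|z_n-p\|$ contains $z_n$ and $S_nz_n$, and hence $y_n$. Thus $p\in C_{n+1}$.

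*Step 2. The sequence $\{x_n\}$ converges to a point $q\in\bigcap_nC_n$.*

Put $d_n=\|x_n-x_0\|^2$. For $n\ge2$, inequality (2) reads

$$\|u-x_n\|^2\le\|u-x_0\|^2-d_n,\quad\forall\,u\in C_n.\tag{5}$$

Taking $u\in F$ shows that $\{d_n\}$ is bounded. Taking $u=x_m$ with $m\ge n$ gives $\|x_m-x_n\|^2\le d_m-d_n$. So $\{d_n\}_{n\ge2}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy. Its limit $q$ lies in every $C_n$, because these sets are closed and decreasing.

*Step 3. The limit is $P_Fx_0$.*

Since $q\in C_{n+1}$, we have $\|y_n-q\|\le\|z_n-q\|\le\|x_n-q\|\to0$. The conditions on $r_n$ and $\alpha_n$ then give

$$\xi_n\to0,\qquad S_nz_n-z_n=\frac{y_n-z_n}{1-\alpha_n}\to0.$$

By uniform closedness, $q\in\bigcap_nF(S_n)$.

Now take one step from $q$. Let $v=J_\alpha(q-\alpha Aq)$ and $\eta=(q-v)/\alpha$, so that $\eta\in Aq+Bv$ by (1). Lemma 2 gives

$$\langle\xi_n-\eta,z_n-v\rangle\ge-\frac1{4\alpha}\|(x_n-z_n)-(q-v)\|^2.\tag{6}$$

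In the limit, $-\frac1\alpha\|q-v\|^2\ge-\frac1{4\alpha}\|q-v\|^2$. Hence $v=q$ and $0=\eta\in Aq+Bq$, so $q\in F$.

Letting $n\to\infty$ in (5) gives $\|q-x_0\|^2+\|u-q\|^2\le\|u-x_0\|^2$ for every $u\in F$. Therefore $q$ is the unique point of $F$ nearest to $x_0$. $\square$

**Remark 4** Theorem 3 remains true if $\liminf r_n>0$ is weakened to $\sum r_n^2=\infty$, the other hypotheses being kept. The lower bound was used only to obtain $\xi_n\to0$, and it is enough to pass to the limit in (6) along a subsequence. Since $x_{n+1}\in C_{n+1}$, for $n\ge2$ we have

$$r_n^2\|\xi_n\|^2=\|x_n-z_n\|^2\le4\|x_{n+1}-x_n\|^2\le4(d_{n+1}-d_n).$$

Thus $\sum r_n^2\|\xi_n\|^2<\infty$, and so $\liminf\|\xi_n\|=0$. This kind of summability estimate appears in Bauschke and Combettes (2001) and Chancelier (2009). The condition $\sum r_n^2=\infty$ goes back to the work of Brézis and Lions (1978) on the proximal point method.

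## Application

Let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Define the normal cone by

$$N_Cz=\{w\in H:\langle w,y-z\rangle\le0,\ \forall\,y\in C\}\quad\text{for }z\in C,$$

and put $N_Cz=\emptyset$ for $z\notin C$. Theorem 3 yields Theorem 7 of Zhang and Jiang (2016), with the same corrections.

**Theorem 5** *Let $C$, $A$, $\{S_n\}$, $\{r_n\}$ and $\{\alpha_n\}$ be as in Theorem 3, and suppose that $F=\bigcap_nF(S_n)\cap VI(C,A)\ne\emptyset$. Then the sequence generated by (3) with $z_n=P_C(x_n-r_nAx_n)$ converges strongly to $P_Fx_0$.*

*Proof* Adding the defining inequalities at two points of $C$ shows that $N_C$ is monotone. The characterization of $P_C$ says that $z=P_Cx$ exactly when $x-z\in rN_Cz$. So the resolvent of $N_C$ is $P_C$ for every $r>0$, and $N_C$ is maximal monotone with domain $C$. By definition $(A+N_C)^{-1}(0)=VI(C,A)$. Apply Theorem 3 with $B=N_C$. $\square$

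The choice $S_n=I$ gives their Corollary 8.

## Examples

In both examples $H=C=\mathbb R$, $B=0$, $\alpha=1$, $\alpha_n=0$ and $x_0=x_1=1$. In both, $F=\{0\}$.

**Example 6** The order of the inequalities in $C_{n+1}$ matters. Let $A=0$, $S_n=0$ and $r_n=1$. All hypotheses of Theorem 3 hold, and $z_n=x_n$, $y_n=0$.

The condition printed by Zhang and Jiang becomes $|x_n-z|\le|z|\le|x_n-z|$, which forces $z=x_n/2$ when $x_n\neq0$. Then $C_2=\{1/2\}$ and $C_3=\{1/2\}\cap\{1/4\}=\emptyset$, so $x_3$ does not exist. Scheme (3) instead gives $C_{n+1}=(-\infty,x_n/2]$ and $x_{n+1}=2^{-n}\to0$.

**Example 7** The step sizes may tend to zero, but not arbitrarily fast. Let $A=S_n=I$ and $0<r_n\le1$. Then $y_n=z_n=(1-r_n)x_n$, and induction gives

$$C_{n+1}=\big(-\infty,(1-r_n/2)x_n\big],\qquad x_{n+1}=\prod_{k=1}^n\Big(1-\frac{r_k}2\Big).$$

For $r_n=n^{-1/2}$ the limit is $0$, in agreement with Remark 4. For $r_n=2^{-n}$ the limit is positive and lies outside $F$.
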